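\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb}
\let\labelindent\relax
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf On the Exact Number of Consensus Steps in Distributed Nonconvex ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to decentralise an optimisation method is to replace its central node by $t_r$ consensus steps in iteration $r$. This paper gives necessary and sufficient conditions on $(t_r)$ for distributed ADMM and the distributed proximal gradient method, applied to a sum of smooth functions and a convex regulariser. Let $\rho$ be the contraction factor of one consensus step. On semialgebraic problems, the limit points of bounded runs are always stationary if and only if $t_r\to\infty$. On convex problems, the iterates always converge if and only if $\sum_r\rho^{2t_r}<\infty$. On nonconvex semialgebraic problems, a nondecreasing schedule makes every bounded run converge if and only if $\sum_r\rho^{t_r}<\infty$. For arbitrary schedules and local costs with locally Lipschitz Hessians, the last criterion remains exact up to {\L}ojasiewicz exponent $3/4$, and fails beyond it. In this range the iterates can travel an infinite distance, so the proof bounds their diameter instead of their length. All counterexamples use the true consensus errors of the given network.
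\end{abstract}

\section{Introduction}
Suppose that $n$ agents, joined by a connected undirected graph, wish to solve
\begin{equation}\label{P}
\underset{x\in\RR^p}{\mbox{minimise}}\quad F(x):=\sum_{i=1}^n f_i(x)+g(x).
\end{equation}
Only agent $i$ knows the smooth, possibly nonconvex, function $f_i$. All agents know the convex, possibly nonsmooth, regulariser $g$. Centralised methods for \eqref{P} need one network-wide average per iteration. The agents can approximate it by an inner loop of $t_r$ consensus steps, each of which contracts their disagreement by a factor $\rho<1$. The communication cost of the method is then set by the \emph{schedule} $(t_r)$.

Inner loops of this kind have been used with gradient and proximal gradient methods \cite{CO,JXM,BBKW,IW} and with convex ADMM \cite{KS}. Mafakheri, Manton and Shames \cite{MMS} brought them to nonconvex ADMM. They observe that one consensus step may not be enough. They then show that the limit points of bounded runs are stationary if $t_r\ge(1+\zeta)\log r/\log\rho^{-1}+O(1)$ for some $\zeta>0$. Recent work also uses logarithmic growth on time-varying digraphs \cite{LSY}, or optimises the schedule against an upper bound on the error \cite{RML}. To our knowledge, no condition on the schedule has been shown to be both necessary and sufficient.

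General perturbation theory does not settle the matter. Convex ADMM tolerates summable errors \cite{EB}, but consensus errors have mean zero and are known to enter some convex estimates quadratically \cite{RLGKS}. In the nonconvex case, arguments based on the {\L}ojasiewicz inequality handle errors of order $r^{-1-\zeta}$ by proving that the trajectory has finite length \cite{HT,SJCZ}. Under merely summable errors the length can be infinite, as we show below. Lai and Song \cite{LS} met a similar obstacle for the subgradient method. They bounded the diameter of the trajectory by projecting it onto the strata of a Lipschitz stratification; see also \cite{CS}. We follow that idea. Their bound involves unspecified exponents that depend on the stratification, whereas an exact threshold needs a bound with none.

The results are the following.
\begin{itemize}
\item We find the exact condition on the schedule for three guarantees: stationary limit points on semialgebraic problems, convergence on convex problems, and convergence on nonconvex semialgebraic problems under nondecreasing schedules. Logarithmic growth is unnecessary for the first and necessary for the other two. Nonconvexity doubles the number of steps required.
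\item For arbitrary schedules, we show that summability of the consensus errors characterises convergence precisely when the {\L}ojasiewicz exponent is at most $3/4$.
\item Necessity is proved on every network satisfying \ref{A3} below, for the errors that the inner loop actually produces.
\end{itemize}

Section \ref{sec:prelim} collects notation and known facts. Section \ref{sec:main} states the algorithm and the theorems. Section \ref{sec:proof} proves sufficiency, Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsubsection*{Notations}
For $x=(x_1,\dots,x_n)\in(\RR^p)^n$, put $f(x)=\sum_if_i(x_i)$ and $\bar x=n^{-1}\sum_ix_i$. For $y\in\RR^p$, put $\one y=(y,\dots,y)$. Matrices of size $n$ act blockwise, $J=n^{-1}\one\one^T$, and $x_\perp=(I-J)x$. Norms are Euclidean or spectral. The letters $c$ and $C$ denote positive constants that may change from line to line.

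\subsubsection*{Graphs}
A weight matrix $W$ is a symmetric doubly stochastic matrix whose off-diagonal entries vanish outside the edges of the graph. With $\rho=\|W-J\|$ we have $\|W^t-J\|=\rho^t$.

\subsubsection*{Subdifferentials and Proximal Maps}
For $g$ proper, lower semicontinuous (lsc) and convex, $\prox_g(z)$ is the minimiser of $g+\frac12\|\cdot-z\|^2$. This map is firmly nonexpansive. We have $\partial F=\sum_i\nabla f_i+\partial g$, and $x^*$ is \emph{stationary} if $0\in\partial F(x^*)$.

\begin{definition}
The function $F$ has \emph{{\L}ojasiewicz exponent} $\theta\in[\frac12,1)$ at a stationary point $x^*$ if, for some $C$,
\[
|F(x)-F(x^*)|^\theta\le C\,\dist(0,\partial F(x))
\]
whenever $\|x-x^*\|+|F(x)-F(x^*)|$ is small enough. It has \emph{exponent} $\theta$ if this holds at every stationary point. Any larger $\theta<1$ is then also an exponent.
\end{definition}

\begin{lemma}\label{lem:loj}
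(\cite{BDLS}) A proper lsc semialgebraic function takes finitely many values at its stationary points, and has a {\L}ojasiewicz exponent at each of them.
\end{lemma}

\subsubsection*{Stratifications}
Let $X\subset\RR^m$ be compact and semialgebraic, and let finitely many semialgebraic subsets of $X$ be given. The first result below is the existence of Mostowski's Lipschitz stratifications, in its vector field form.

\begin{lemma}\label{lem:lip}
(\cite[Thm.~2.6]{NV}, \cite[Prop.~1.5]{Par}) There are closed semialgebraic sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^m=X$ and a constant $C$ with the following properties. Each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^2$ manifold, whose connected components are called strata. Each given subset is a union of strata. If $X^{j-1}\subset Z\subset X^j$, then any $\Lambda$-Lipschitz vector field on $Z$ that is bounded by $K$ and tangent to the strata extends to a $C(\Lambda+K)$-Lipschitz field on $X^j$ that is tangent to the strata.
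\end{lemma}

\begin{lemma}\label{lem:cells}
(\cite{KP}, \cite[Thm.~2.6]{KPV}) There is a finite partition of $X$ into cells such that each given subset is a union of cells, and the frontier of each cell is a union of cells of lower dimension. Each cell is a point, an open set or, in suitable orthonormal coordinates, the graph of a Lipschitz $C^2$ map $h$ on an open set $O$ with $\|D^2h(u)\|\le C/\dist(u,\partial O)$.
\end{lemma}

\section{Algorithm And The Main Results}\label{sec:main}
An \emph{instance} consists of $f_1,\dots,f_n$, $g$ and a penalty $\beta$. The standing assumptions are these.
\begin{enumerate}[label=(A\arabic*)]
\item Each $\nabla f_i$ is $L$-Lipschitz, and $\beta>2L$.
\item The function $g$ is proper, lsc and convex, and $F$ is bounded below.
\item\label{A3} The number $\rho=\|W-J\|$ lies in $(0,1)$ and is an eigenvalue of $W$.
\end{enumerate}
The bound on $\beta$ is the one used in \cite{MMS}. The eigenvalue condition holds, for example, when $W$ is positive semidefinite. It is needed only for the counterexamples.

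Fix $\kappa\in[0,1]$ and positive integers $t_r$. A \emph{run} is a sequence $(x^r)$ generated from any $x^0$ by
\begin{subequations}\label{alg}
\begin{align}
z_i^r&=x_i^r-\beta^{-1}\nabla f_i(x_i^r),\\
y_i^{r+1}&=\prox_{g/(n\beta)}\big((W^{t_r}z^r)_i\big),\\
x_i^{r+1}+\kappa\beta^{-1}\nabla f_i(x_i^{r+1})&=y_i^{r+1}+\kappa\beta^{-1}\nabla f_i(x_i^r).\label{algc}
\end{align}
\end{subequations}
The case $\kappa=1$ is the Distributed ADMM of \cite{MMS}. There, $x_i^{r+1}$ minimises $f_i(x)+\ip{\lambda_i^r}{x}+\frac\beta2\|x-y_i^{r+1}\|^2$ and $\lambda_i^{r+1}=\lambda_i^r+\beta(x_i^{r+1}-y_i^{r+1})$. Hence $\lambda_i^r=-\nabla f_i(x_i^r)$ after the first iteration, and eliminating the multipliers gives \eqref{alg}. The case $\kappa=0$ is the method of \cite{CO} without acceleration, which is NEAR-DGD \cite{BBKW} when $g=0$.

We call $\one x^*$ a \emph{KKT point} if $x^*$ is stationary, and say that a run \emph{converges} if it tends to a KKT point. An instance is convex, or semialgebraic, if all the $f_i$ and $g$ are. The network and $\kappa$ are fixed in both theorems.

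\begin{theorem}\label{thm:one}
The following statements hold.
\begin{enumerate}[(i)]
\item All bounded runs on all semialgebraic instances have only KKT limit points if and only if $t_r\to\infty$. For instances that are not semialgebraic, $\sum_r\rho^{2t_r}<\infty$ is sufficient.
\item All runs on all convex instances that have a minimiser converge if and only if $\sum_r\rho^{2t_r}<\infty$.
\item Let $(t_r)$ be nondecreasing. All bounded runs on all semialgebraic instances converge if and only if $\sum_r\rho^{t_r}<\infty$. Under this condition, every run is bounded when $F$ is coercive.
\end{enumerate}
\end{theorem}

For arbitrary schedules the answer depends on how degenerate the stationary points are. Let $\cC_\theta$ be the class of semialgebraic instances in which each $f_i$ has a locally Lipschitz Hessian and $F$ has exponent $\theta$. The regulariser may still be nonsmooth.

\begin{theorem}\label{thm:two}
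Let the schedule be arbitrary.
\begin{enumerate}[(i)]
\item For $\frac12\le\theta\le\frac34$, all bounded runs on all instances in $\cC_\theta$ converge if and only if $\sum_r\rho^{t_r}<\infty$.
\item For $\frac34<\theta<1$, they converge if $\sum_r\rho^{4(1-\theta)t_r}<\infty$. For rational $\theta$ the factor $4(1-\theta)$ is best possible: some instance in $\cC_\theta$ has a bounded run that does not converge, although $\sum_r\rho^{qt_r}<\infty$ for every $q>4(1-\theta)$, and in particular for $q=1$.
\item For every $\theta>\frac12$, some instance in $\cC_\theta$ has a bounded run with $\sum_r\rho^{t_r}<\infty$ and $\sum_r\|x^{r+1}-x^r\|=\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
In Theorem \ref{thm:one}(iii), the schedule $\lceil(\log r+a\log\log r)/\log\rho^{-1}\rceil$ works for $a>1$ and fails for $a=1$. By Jensen's inequality, any schedule with $\sum_r\rho^{t_r}<\infty$ uses at least $T(\log T-C)/\log\rho^{-1}$ consensus steps in $T$ iterations. The least total that guarantees convergence is therefore $(1+o(1))T\log T/\log\rho^{-1}$. For convex problems it is half of this. The counterexamples allow any ratio $\beta/L$, so a larger penalty does not help.
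\end{remark}

\begin{remark}
Sufficiency in Theorem \ref{thm:one}(iii) only needs $\rho^{t_r}$ to have a nonincreasing summable majorant. It thus covers the schedules of \cite{MMS}, and shows that with them every run converges on the sparse PCA problem studied there. The sufficiency proofs use only the size of the consensus errors and, in the convex case, their zero mean. They apply unchanged to doubly stochastic time-varying networks with geometric mixing. The necessity statements concern the family \eqref{alg}. They do not apply to tracking methods such as \cite{DS}, which maintain a conserved quantity.
\end{remark}

\section{Proof of the main results}\label{sec:proof}
After dividing $f_i$ and $g$ by $\beta$, we may assume that $\beta=1$ and $L<\frac12$. Put $P=\prox_{g/n}$. Our Lyapunov function is the augmented Lagrangian minimised over the central variable, that is, the envelope studied in \cite{STP,TP}:
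\[
\Phi(x)=\min_y\ell(x,y),\qquad \ell(x,y)=f(x)+\ip{\nabla f(x)}{\one y-x}+\tfrac12\|\one y-x\|^2+g(y).
\]
The minimiser is $\hat y(x)=P(\bar z)$, where $z=x-\nabla f(x)$. Define the residual $\cR(x)=\|x-\one\hat y(x)\|$. Along a run, write $\Phi_r=\Phi(x^r)$, $\cR_r=\cR(x^r)$ and
\[
\Delta^r=x^{r+1}-x^r,\qquad e^r=(W^{t_r}-J)z^r,\qquad \eta^r=y^{r+1}-\one\hat y(x^r).
\]
Then $Je^r=0$ and, since $P$ is nonexpansive,
\begin{equation}\label{err}
\|\eta^r\|\le\|e^r\|\le C\rho^{t_r}(1+\|x^r\|).
\end{equation}

\begin{lemma}\label{lem:basic}
The functions $\Phi$ and $\cR$ are continuous. With constants depending only on $L$ and $n$,
\begin{gather}
F(\hat y)+\tfrac14\cR^2\le\Phi\le F(\hat y)+\tfrac34\cR^2,\qquad \dist(0,\partial F(\hat y))\le C\cR,\label{sand}\\
\|\Delta^r\|\le2(\cR_r+\|e^r\|),\label{step}\\
\Phi_{r+1}\le\Phi_r-c(\cR_r^2+\|\Delta^r\|^2)+C\|e^r\|^2.\label{desc}
\end{gather}
In particular, every zero of $\cR$ is a KKT point. If $H=\nabla^2f$ is locally Lipschitz, then $\Phi$ is $C^1$, the matrix $M=(I-H)(I+\kappa H)$ is symmetric positive definite, and along bounded runs
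\begin{equation}\label{metric}
M(x^r)\Delta^r=-\nabla\Phi(x^r)+(I-H(x^r))\eta^r+O(\|\Delta^r\|^2).
\end{equation}
The last term vanishes if $f$ is quadratic.
\end{lemma}

\begin{proof}
We have $\Phi=f-\frac12\|\nabla f\|^2+\min_y\{g(y)+\frac12\|\one y-z\|^2\}$. The minimum is a Moreau envelope in $z$, with continuous gradient $z-\one\hat y$. This gives continuity and, when $H$ is continuous, $\nabla\Phi=(I-H)(x-\one\hat y)$. The first part of \eqref{sand} is the descent lemma. The second follows from $\sum_i(z_i-\hat y)\in\partial g(\hat y)$.

Let $d=\nabla f(x^{r+1})-\nabla f(x^r)$ and $\hat y=\hat y(x^r)$. Then \eqref{algc} reads
\begin{equation}\label{id}
\Delta^r+\kappa d=\one\hat y-x^r+\eta^r.
\end{equation}
This yields \eqref{step} and $\cR_r\le\frac32\|\Delta^r\|+\|e^r\|$. Since $\one\hat y-x^{r+1}=\kappa d-\eta^r$,
\begin{align*}
\Phi_{r+1}-\Phi_r&\le\ell(x^{r+1},\hat y)-\ell(x^r,\hat y)\\
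&=\big[f(x^{r+1})-f(x^r)-\ip{\nabla f(x^r)+\kappa d}{\Delta^r}\big]+\kappa\|d\|^2-\tfrac12\|\Delta^r\|^2+\ip{\Delta^r-d}{\eta^r}\\
&\le-\big(\tfrac{1-L}2-L^2\big)\|\Delta^r\|^2+\tfrac32\|\Delta^r\|\|e^r\|.
\end{align*}
Here the bracket is at most $\frac L2\|\Delta^r\|^2$ for $\kappa=0$ and $\kappa=1$, and hence in between. As $\frac{1-L}2>L^2$, Young's inequality gives \eqref{desc}. Multiplying \eqref{id} by $I-H(x^r)$ gives \eqref{metric}.
\end{proof}

\begin{lemma}\label{lem:limit}
Consider a bounded run on a semialgebraic instance, with $t_r\to\infty$. Then $\cR_r\to0$ and $\Phi_r$ has a limit $\Phi^*$. There is $\theta\in[\frac12,1)$ such that $\phi_r:=\Phi_r-\Phi^*$ satisfies $|\phi_r|^\theta\le C\cR_r$ for large $r$. Any exponent of $F$ can serve as $\theta$.
\end{lemma}

\begin{proof}
The first part is a standard level-crossing argument; cf.\ \cite{Ben}. Let $v$ not be a value of $F$ at a stationary point. By \eqref{sand} and compactness, there is $\varepsilon>0$ such that $\cR_r\ge\varepsilon$ whenever $|\Phi_r-v|\le\varepsilon$. Since $e^r\to0$, it follows from \eqref{desc} that $\Phi_r\le v$ implies $\Phi_{r+1}\le v$ for large $r$. By Lemma \ref{lem:loj} this holds for all but finitely many $v$, so $\Phi_r$ converges. Then \eqref{desc} gives $\cR_r\to0$.

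By \eqref{sand}, $F(\hat y(x^r))\to\Phi^*$, and the limit points of $\hat y(x^r)$ form a compact set of stationary points on which $F=\Phi^*$. A finite cover of this set gives $|F(\hat y(x^r))-\Phi^*|^\theta\le C\cR_r$ for large $r$. Now use \eqref{sand} and $2\theta\ge1$.
\end{proof}

\subsubsection*{Proof of sufficiency in Theorem \ref{thm:one}}
(i) The semialgebraic case is Lemma \ref{lem:limit}. If $\sum_r\rho^{2t_r}<\infty$, summing \eqref{desc} gives $\cR_r\to0$ for every bounded run on any instance.

(ii) Fix a minimiser $x^*$. Put
\[
a=x^r-\one x^*,\qquad d=\nabla f(x^r)-\nabla f(\one x^*),\qquad v=y^{r+1}-\one x^*,\qquad u^r=a+\kappa d,
\]
so that $u^{r+1}=v+\kappa d$. Write $e=e^r$. We have $x^*=P(x^*-n^{-1}\sum_i\nabla f_i(x^*))$. Firm nonexpansiveness and $Je=0$ therefore give
\[
\|v\|^2\le\ip v{J(a-d)+e}=\ip v{a-d}+\mathcal E,\qquad \mathcal E=\ip{v_\perp}{e-a_\perp+d_\perp}.
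\]
Since $v_\perp=\eta^r_\perp$, we get $\mathcal E\le\|e\|(2\|e\|+\|v-a\|+\|d\|)$. Cocoercivity of $\nabla f$ gives $\ip da\ge2\|d\|^2$. Hence
\begin{align*}
\|u^{r+1}\|^2-\|u^r\|^2&=2\ip v{v-a}-\|v-a\|^2+2\kappa\ip d{v-a}\\
&\le2\mathcal E-2\ip da-2(1-\kappa)\ip d{v-a}-\|v-a\|^2\\
&\le2\mathcal E-2\|d\|^2-\tfrac12\|v-a\|^2\ \le\ 9\|e\|^2-\tfrac14\|v-a\|^2.
\end{align*}
Also $\|a\|\le\|u^r\|\le\frac32\|a\|$, so $\|e\|^2\le C\rho^{2t_r}(1+\|u^r\|^2)$. It follows that $\|u^r\|$ converges for every minimiser $x^*$, and that $\cR_r\le\|v-a\|+\|e\|\to0$. Thus the run has a limit point $\one x^*$ with $x^*$ a minimiser. For this choice of $x^*$ we obtain $u^r\to0$.

(iii) Let $\epsilon_r\ge\rho^{t_r}$ be nonincreasing and summable, and let the run be bounded. Put $S_k=\sum_{r\ge2^k}\cR_r^2$ and $U_k=\sum_{r\ge2^k}\epsilon_r^2$. Both are finite, by \eqref{desc}. Some $r\in[2^k,2^{k+1})$ has $\cR_r^2\le2^{-k}S_k$. Summing \eqref{desc} from this $r$ and using Lemma \ref{lem:limit} gives, for large $k$,
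\[
S_{k+1}\le C(2^{-k}S_k)^{1/(2\theta)}+CU_k.
\]
So $s_k=(2^kS_k)^{1/2}$ satisfies
\[
s_{k+1}\le C2^{-k(1-\theta)/(2\theta)}(1+s_k)+C\sum_{j\ge k}2^{(k-j)/2}\,2^j\epsilon_{2^j}.
\]
The last term is summable in $k$ by Cauchy condensation, and hence $\sum_ks_k<\infty$. By the Cauchy--Schwarz inequality $\sum_r\cR_r<\infty$. By \eqref{step}, the run converges.

Finally, consider any run, and let $\sigma_T=\sum_{r<T}\|\Delta^r\|^2$. Note that $\sum_rr\epsilon_r^2<\infty$, that $\Phi\ge\inf F$, and that $\|x^r\|^2\le2\|x^0\|^2+2r\sigma_r$. Thus \eqref{err} and \eqref{desc} give $\sigma_T\le C+C\sum_{r<T}r\epsilon_r^2\sigma_r$. By Gronwall's lemma, $\sigma_T$ is bounded. Then $\sum_r\|e^r\|^2<\infty$, so $\Phi_r$ is bounded above. If $F$ is coercive, \eqref{sand} shows that the run is bounded. \hfill$\blacksquare$

\medskip
Theorem \ref{thm:two} rests on a geometric estimate. In the next two lemmas, $\Psi:\RR^m\to\RR$ is any $C^1$ semialgebraic function and $Q\subset\RR^m$ is a compact box. Let $X=Q\times[-K,K]$ contain the graph of $\Psi|_Q$. We identify $\RR^m$ with $\RR^m\times\{0\}$.

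\begin{lemma}\label{lem:filt}
There are closed sets $\emptyset=Y_0\subset\dots\subset Y_N=X$ such that each $S_\nu=Y_\nu\setminus Y_{\nu-1}$ is a nonempty $C^2$ manifold. Put $\delta_\nu=\min\{1,\dist(\cdot,Y_\nu)\}$, so that $\delta_0=1$. For $a\in S_\nu$, with tangent space $T_a$, the following hold.
\begin{enumerate}[(i)]
\item $\dist(a'-a,T_a)\le C\|a'-a\|^2/\delta_{\nu-1}(a)$ for all $a'\in S_\nu$.
\item For each $u\in T_a$ with $\|u\|\le1$, there is a $C/\delta_{\nu-1}(a)$-Lipschitz field $V:X\to\RR^{m+1}$ with $V(a)=u$ and
\[
|\ip{V(x)}{\nabla\Psi(x)}|\le C|\Psi(x)|/\delta_{\nu-1}(a)\quad\text{for all }x\in Q.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:lip} to $X$ with two subsets, $Q$ and the graph of $\Psi|_Q$. Then apply Lemma \ref{lem:cells} with the subsets $X^j$. List the cells as $S_1,\dots,S_N$, first by the index $j$ with $S_\nu\subset X^j\setminus X^{j-1}$ and then by dimension. Put $Y_\nu=S_1\cup\dots\cup S_\nu$. Then $Y_{\nu-1}$ contains $X^{j-1}$ and the frontier of $S_\nu$, so all these sets are closed.

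(i) Points and open cells are trivial. If $a=(u,h(u))$, then $\delta_{\nu-1}(a)\le C\dist(u,\partial O)$ because $h$ is Lipschitz. When $\|a'-a\|\le\frac12\dist(u,\partial O)$, use Taylor's formula. Otherwise use $\dist(a'-a,T_a)\le\|a'-a\|$.

(ii) Set $V=0$ on $X^{j-1}$ and $V(a)=u$. Extend $V$ to $X^j,X^{j+1},\dots,X$ by Lemma \ref{lem:lip}. The final Lipschitz constant is $\Lambda\le C/\delta_{\nu-1}(a)$. Write $V=(v,\omega)$ with $\omega$ scalar. Since $Q$ and the graph are unions of strata,
\[
\omega(x,0)=0,\qquad \omega(x,\Psi(x))=\ip{v(x,\Psi(x))}{\nabla\Psi(x)}.
\]
Therefore $|\ip{v(x,0)}{\nabla\Psi(x)}|\le\Lambda(1+\|\nabla\Psi(x)\|)|\Psi(x)|$.
\end{proof}

\begin{lemma}\label{lem:diam}
(Diameter inequality) Let $M$ be a Lipschitz map from $Q$ to the symmetric positive definite matrices. There is $C$ such that every finite sequence $x^0,\dots,x^T$ in $Q$, with $\Delta^k=x^{k+1}-x^k$, satisfies
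\[
\|x^T-x^0\|\le C(\sqrt A+E),
\]
where
\[
A=\sum_{k<T}\big(|\Psi(x^k)|+\|\Delta^k\|^2\big),\qquad E=\sum_{k<T}\|M(x^k)\Delta^k+\nabla\Psi(x^k)\|.
\]
\end{lemma}

\begin{proof}
Extend $M$ to $X$ by $M(x,s)=\mathrm{diag}(M(x),1)$. We estimate a quantity that measures the area swept by the sequence:
\[
\mathcal I=\sup_V\sum_{k<T}\ip{V(x^k)-V(x^0)}{\Delta^k},
\]
where $V$ ranges over the $1$-Lipschitz maps $X\to\RR^{m+1}$. Taking $V$ to be the identity gives
\begin{equation}\label{chord}
\|x^T-x^0\|^2\le2\mathcal I+A.
\end{equation}
We prove the following statement by downward induction on $\nu$.

\smallskip
\noindent$(\mathrm H_\nu)$ There are $c_\nu\in(0,1]$ and $C_\nu$ such that $\mathcal I\le C_\nu(A+RE)$ for every sequence with $\max_k\|x^k-x^0\|\le R\le c_\nu\delta_\nu(x^0)$.
\smallskip

Since $\delta_N=0$ on $X$, $(\mathrm H_N)$ is trivial. Assume $(\mathrm H_\nu)$. Take a sequence as in $(\mathrm H_{\nu-1})$ with $R>0$ and $T\ge1$, and put $D=\delta_{\nu-1}(x^0)$ and $\Omega=A+RE$. The constants below do not depend on $c_{\nu-1}$, which is chosen in Step 2.

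\emph{Step 1: cutting the sequence.} Let $k_0=0$. Let $k_{l+1}$ be the first $k>k_l$ with $\|x^k-x^{k_l}\|>c_\nu\delta_\nu(x^{k_l})$, or $T$ if there is none. Stop when $k_{l_*}=T$. Put
\[
\xi_l=x^{k_l},\qquad d_l=\delta_\nu(\xi_l),\qquad s_l=\|\xi_{l+1}-\xi_l\|\le2R.
\]
Let $\mathcal I_l$, $A_l$ and $E_l$ refer to the piece from $k_l$ to $k_{l+1}$. Without its last step, this piece is covered by $(\mathrm H_\nu)$ with radius $\min\{2R,c_\nu d_l\}$. The last step, of index $k$, adds at most $\|x^k-\xi_l\|\|\Delta^k\|$ to $\mathcal I_l$. With \eqref{chord} we obtain
\begin{equation}\label{piece}
\mathcal I_l+s_l^2\le C(A_l+RE_l).
\end{equation}
If $l_*=1$, we are done. Otherwise, $d_l\le s_l/c_\nu$ for $l\le l_*-2$. As $\delta_\nu$ is $1$-Lipschitz, the last two $d_l$ are at most $C(s_{l_*-2}+s_{l_*-1})$. Hence $\pi_l:=d_l+d_{l+1}+s_l$ satisfies
\begin{equation}\label{pi}
\pi_l\le CR,\qquad\sum_l\pi_l^2\le C\Omega.
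\end{equation}

\emph{Step 2: the projected sequence is short.} Let $M_l=M(\xi_l)$. Let $q_l$ minimise $\ip{M_l(\xi_l-q)}{\xi_l-q}$ over $q\in Y_\nu$, and put $w_l=\xi_l-q_l$. Take $c_{\nu-1}$ small. Then $d_l<1$, so $\|w_l\|\le Cd_l\le CR$, and $\delta_{\nu-1}(q_l)\ge D/2$. Thus $q_l\in S_\nu$ and $M_lw_l\perp T_{q_l}$.

Let $h=q_{l+1}-q_l$, so that $\|h\|\le C\pi_l$, and suppose that $h\ne0$. We have
\[
\ip{M_lh}h=\ip{M_l(\xi_{l+1}-\xi_l)}h+\ip{M_lw_l}h-\ip{M_{l+1}w_{l+1}}h+\ip{(M_{l+1}-M_l)w_{l+1}}h.
\]
Each of the last three terms is at most $C\pi_l^2\|h\|/D$ in absolute value. For two of them this follows from Lemma \ref{lem:filt}(i) at $q_l$ and $q_{l+1}$. For the third, use that $M$ is Lipschitz and $D\le1$. Let $u$ be the orthogonal projection of $h/\|h\|$ onto $T_{q_l}$. It lies within $C\pi_l/D$ of $h/\|h\|$, so
\[
c\|h\|\le\ip{M_lu}{\xi_{l+1}-\xi_l}+C\pi_l^2/D.
\]
Take $V$ from Lemma \ref{lem:filt}(ii) with $V(q_l)=u$, and put $U=MV$. Then $U$ is $C/D$-Lipschitz, $\|U(\xi_l)-M_lu\|\le C\pi_l/D$, and $\|V(x^k)\|\le C$ for all $k$. Summing over the piece,
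\[
\ip{U(\xi_l)}{\xi_{l+1}-\xi_l}\le\sum_k\ip{V(x^k)}{M(x^k)\Delta^k}+\frac{C\mathcal I_l}D\le\frac{C(A_l+\mathcal I_l)}D+CE_l.
\]
By \eqref{piece} and \eqref{pi}, the length $\Lambda=\sum_l\|q_{l+1}-q_l\|$ is at most $C(\Omega/D+E)$. Since $R\le D$, this gives $R\Lambda\le C\Omega$.

\emph{Step 3: closing the induction.} Let $V$ be $1$-Lipschitz with $V(x^0)=0$. Write $\xi_l=q_l+w_l$ and sum the terms in $w_l$ by parts. This gives
\begin{align*}
\sum_k\ip{V(x^k)}{\Delta^k}&\le\sum_l\mathcal I_l+\sum_l\ip{V(\xi_l)}{\xi_{l+1}-\xi_l}\\
&\le\sum_l\mathcal I_l+R\Lambda+\sum_ls_l\|w_{l+1}\|+\|\xi_{l_*}-\xi_0\|\|w_{l_*}\|.
\end{align*}
We have $\|\xi_{l_*}-\xi_0\|\le\|w_0\|+\|w_{l_*}\|+\Lambda$ and $\|w_{l_*}\|\le CR$. So every term is at most $C\Omega$, which proves $(\mathrm H_{\nu-1})$.

Now take any sequence. Consider its longest initial part that stays within distance $c_0$ of $x^0$, and let $R$ be the largest distance from $x^0$ reached there. Apply $(\mathrm H_0)$ and \eqref{chord} up to the index at which $R$ is attained. We get $R^2\le C(A+RE)$, that is, $R\le C(\sqrt A+E)$. If this part is the whole sequence, the proof is complete. If not, then $c_0\le R+\sqrt A\le C(\sqrt A+E)$, and the claim follows because $Q$ is bounded.
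\end{proof}

\subsubsection*{Proof of sufficiency in Theorem \ref{thm:two}}
The classes $\cC_\theta$ increase with $\theta$, so we may assume $\theta\ge\frac34$. Put $a=2-2\theta\le\frac12$. The hypothesis is then $\sum_r\rho^{2at_r}<\infty$. By \eqref{desc} and Lemma \ref{lem:limit}, for large $r$,
\[
\phi_{r+1}\le\phi_r-c|\phi_r|^{2\theta}+C\rho^{2t_r}.
\]
The numbers $\phi_r$ may have either sign. Let $\varphi(s)=\mathrm{sgn}(s)|s|^a$. This function is increasing, and $\varphi(s+h)\le\varphi(s)+2h^a$ for $h\ge0$. For small $s\ne0$, the mean value theorem gives
\[
\varphi(s)-\varphi(s-c|s|^{2\theta})\ge ca|s|^{2\theta}(2|s|)^{a-1}=c'|s|.
\]
Therefore $c'|\phi_r|\le\varphi(\phi_r)-\varphi(\phi_{r+1})+C\rho^{2at_r}$, and so $\sum_r|\phi_r|<\infty$. Also $\sum_r\rho^{t_r}<\infty$, and \eqref{desc} gives $\sum_r\|\Delta^r\|^2<\infty$.

Apply Lemma \ref{lem:diam} to the $C^1$ semialgebraic function $\Psi=\Phi-\Phi^*$ and the sequence $x^r,\dots,x^{r+T}$. By \eqref{metric}, both $A$ and $E$ tend to zero as $r\to\infty$, uniformly in $T$. The run is therefore a Cauchy sequence, and its limit is a KKT point by Lemma \ref{lem:limit}. \hfill$\blacksquare$

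\section{Counterexamples}\label{sec:ex}
This section proves the remaining assertions. We keep $\beta=1$. Let $b\in\RR^n$ be a unit vector with $Wb=\rho b$, so that $\sum_ib_i=0$.

\subsubsection*{Necessity in Theorem \ref{thm:one}(i)}
Let $p=1$, $f_i(x)=-b_ix$ and $g(x)=nx^2/2$. Then $x^{r+1}=\frac12W^{t_r}(x^r+b)$. From $x^0=0$ we get $x^r=a_rb$ with $\rho^{t_r}/2\le a_{r+1}\le1$. Unless $t_r\to\infty$, this bounded run has a limit point at which the agents disagree.

\subsubsection*{Necessity in Theorem \ref{thm:one}(ii)}
On $\RR^2$, let $f_i(u,w)=-b_iw$. Let $g(u,w)=nw^2/(2u)$ for $u\ge1$, and $g=+\infty$ otherwise. The instance is convex, and its minimisers are the points $(u,0)$ with $u\ge1$. Put $\tilde w^r=W^{t_r}(w^r+b)$. The optimality conditions of the proximal step give $w_i^{r+1}/u_i^{r+1}=\tilde w_i^r/(1+u_i^{r+1})$ and
\[
\sum_iu_i^{r+1}\ge\sum_iu_i^r+\sum_i\frac{(\tilde w_i^r)^2}{2(1+u_i^{r+1})^2}.
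\]
If a run converges, then $\|\tilde w^r\|\ge\ip b{\tilde w^r}=(1+o(1))\rho^{t_r}$. The display then forces $\sum_r\rho^{2t_r}<\infty$.

\medskip
The other two examples prescribe the proximal map, by means of the following lemma.

\begin{lemma}\label{lem:design}
Let $0<\mu\le\frac15$, and let $\psi$ be semialgebraic with a $\frac\mu2$-Lipschitz gradient. There is a differentiable convex semialgebraic $g$ for which $P(z)=z/(1+\mu)-\nabla\psi(z)$, and this map is a bi-Lipschitz bijection. If $\sum_if_i=-\frac{n\mu}2\|\cdot\|^2$, then
\[
F(P(z))=n\psi(z)-\tfrac{n(1+\mu)}2\|\nabla\psi(z)\|^2,\qquad\nabla F(P(z))=n(1+\mu)\nabla\psi(z).
\]
In particular, every exponent of $\psi$ is an exponent of $F$.
\end{lemma}

\begin{proof}
The function $h=\|\cdot\|^2/(2+2\mu)-\psi$ is strongly convex and has a $1$-Lipschitz gradient. So $g=n(h^*-\frac12\|\cdot\|^2)$ is convex, where $h^*$ is the convex conjugate, and $P=(\nabla h^*)^{-1}=\nabla h$. The formulas follow from $h^*(P(z))=\ip z{P(z)}-h(z)$ and $\nabla h^*(P(z))=z$.
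\end{proof}

\subsubsection*{Necessity in Theorems \ref{thm:one}(iii) and \ref{thm:two}(i)}
Let $\sum_r\rho^{t_r}=\infty$. We need a bounded run in $\cC_{1/2}$ that does not converge. If $t_r\not\to\infty$, the first example provides one. Otherwise, we make the consensus errors push the agents around a circle of minimisers.

Regard $\RR^4$ as $\mathbb C^2$ with the real inner product, and define
\[
\psi_0(u,w)=\frac{(|u|^2-1)^2}{|u|^2+1}+|w|^2+\frac{\ip wu\ip w{\ii u}}{1+|u|^2+|w|^2}.
\]
The last numerator is at most $|u|^2|w|^2/2$ in absolute value. Hence $\psi_0$ is nonnegative and coercive, and $\ip w{\nabla_w\psi_0}\ge|w|^2$. Its stationary points are the origin, which is nondegenerate, and the circle of minimisers $\{|u|=1,\,w=0\}$. On the circle the Hessian is positive definite in the normal directions. So $\psi_0$ has exponent $\frac12$. Its Hessian is bounded, and Lemma \ref{lem:design} applies to a small positive multiple $\psi$ of $\psi_0$. Take the resulting $g$ and
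\[
f_i(x)=-\tfrac\mu2\|x\|^2+\tfrac\delta2b_i\ip x{Bx},\qquad B(u,w)=(w,u),\qquad 0\le\delta\le\mu.
\]
Then $F$ does not depend on $\delta$. Since $\|\nabla\psi\|^2\le\mu\psi$, we have $F\circ P\ge n\psi/2$. Thus $F$ is coercive with minimum $0$, and the instance lies in $\cC_{1/2}$.

Choose $\varepsilon>0$ such that $F\le C\|\nabla F\|^2$ on $\{F\le\varepsilon\}$. If $\Phi_r\le\varepsilon$, then \eqref{sand} shows that $x^r$ lies in a fixed compact set and that $\Phi_r\le C\cR_r^2$. By \eqref{desc} and \eqref{step},
\[
\sqrt{\Phi_{r+1}}\le(1-c)\sqrt{\Phi_r}+C\rho^{t_r},\qquad\|\Delta^r\|\le C\big(\sqrt{\Phi_r}+\rho^{t_r}\big),
\]
uniformly in $\delta$. So there is $r_0$, independent of $\delta$, from which on the inequality $\Phi_r\le\varepsilon$ is preserved. Start all agents at the same minimiser. For $\delta=0$ they never move, so by continuity we can fix $\delta>0$ with $\Phi_{r_0}\le\varepsilon$. The run is then bounded, and
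\begin{equation}\label{len}
\sum_{r<T}\|\Delta^r\|\le C(1+\Sigma_T),\qquad \Sigma_T:=\sum_{r<T}\rho^{t_r}\to\infty.
\end{equation}

Suppose that the run converges to $\one x^*$. Then $F(x^*)\le\varepsilon$, so $z^*=(1+\mu)x^*$ equals $(u,0)$ with $|u|=1$. The function $\Phi$ is invariant under multiplication by unit complex numbers, so $\ip{\nabla\Phi(x)}{\ii x}=0$. Here $H$ and $M$ are constant, and \eqref{metric} gives
\begin{equation}\label{torque}
\ip{M\Delta^r}{\ii x^r}=\ip{\eta^r}{(I-H)\ii x^r}.
\end{equation}
On the left, replace $x^r$ by its limit, so that the sum telescopes. By \eqref{len}, the left side summed over $r<T$ is $o(\Sigma_T)$.

On the right, $z_i^r\to z^*-\delta b_iBx^*$. Hence
\[
\eta_i^r=-\rho^{t_r}\big(\delta b_i\,DP(z^*)Bx^*+o(1)\big).
\]
The $i$th block of $I-H$ is $(1+\mu)I-\delta b_iB$. Using $\sum_ib_i=0$ and $\sum_ib_i^2=1$, the right side of \eqref{torque} is $(c_*+o(1))\rho^{t_r}$, where
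\[
c_*=\delta^2\ip{DP(z^*)Bx^*}{\ii Bx^*}=-\frac{\delta^2}{(1+\mu)^2}\nabla^2\psi(z^*)\big[(0,u),(0,\ii u)\big].
\]
The corresponding second derivative of $\psi_0$ equals $\frac12$, so $c_*\ne0$. The right side therefore sums to $(c_*+o(1))\Sigma_T$, a contradiction.

\subsubsection*{Sharpness in Theorem \ref{thm:two}(ii), and part (iii)}
Let $\theta\in(\frac12,1)$ be rational, and put $N=1/(2-2\theta)>1$. We use coordinates $(s,v,w)\in\RR^3$. The objective will have three plateaus in the variable $v$, at distances of order $s^N$ from one another. On the first, $s$ increases. On the other two, $s$ decreases while $w$ drifts in either direction. A few short inner loops switch between plateaus, and one round trip moves $w$ by about $s^2$.

\emph{The instance.} Let $\sigma(w)=w/\sqrt{1+w^2}$ and $\chi(\tau,w)=\chi_0(\tau)+\chi_1(\tau)\sigma(w)$. The functions $\chi_0$ and $\chi_1$ are $C^2$ and piecewise polynomial. We require that
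\begin{itemize}
\item $\chi_0=-1$ for $|\tau|\le1$ and $\chi_0=2$ for $2\le|\tau|\le10$, with only simple zeros in between;
\item $\chi_1=\pm1$ for $\pm\tau\in[3,9]$, $|\chi_1|\le1$ everywhere, and $\chi_1=0$ unless $2\le|\tau|\le10$.
\end{itemize}
Let $K=n+n\sup_{|\tau|\le10,\,w}|\partial_\tau\chi|$. Choose $h_+$ large and $h_-$ much larger. Then there are disjoint compact intervals $I_\pm\subset(10,\infty)$ such that $|\tau+hb_i|\in I_\pm$ whenever $|\tau|\le10$, $b_i\ne0$ and $h\in[\rho h_\pm,h_\pm]$. Extend $\chi_0$ to $|\tau|>10$ so that $\chi_0\ge1$ there, $\chi_0'$ has compact support, and $\chi_0'(\tau)=\pm K$ for $|\tau|\in I_\pm$. Note that $|\chi|+|\partial_\tau\chi|\ge c$ everywhere.

Let $m$ be a bounded semialgebraic $C^2$ function on $(0,\infty)$, with $m'>0$ and $m(s)=s^N$ for $s\le1$. Define
\[
\psi_0(s,v,w)=m(s)^2\chi(\tau,w),\qquad\tau=v/m(s),
\]
for $s>0$, and $\psi_0=0$ for $s\le0$. For $s>0$,
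\begin{equation}\label{grad}
\nabla\psi_0=\big(mm'(2\chi-\tau\partial_\tau\chi),\ m\,\partial_\tau\chi,\ m^2\partial_w\chi\big).
\end{equation}
This gradient is bounded, has bounded derivatives, and tends to zero uniformly as $s\downarrow0$. It is therefore Lipschitz on $\RR^3$. The stationary set is $\{s\le0\}$. For $0<s\le1$ we have $|\psi_0|\le Cs^{2N}$ and $\|\nabla\psi_0\|\ge cs^{2N-1}$, so $\psi_0$ has exponent $\theta$.

Apply Lemma \ref{lem:design} to a small positive multiple $\psi$ of $\psi_0$. Take $f_i(x)=-\frac\mu2\|x\|^2-b_i\ip{\mathbf e_2}x$, where $\mathbf e_2=(0,1,0)$. Then $F$ is bounded, and the instance lies in $\cC_\theta$. Equation \eqref{algc} becomes $\Delta^r=(y^{r+1}-x^r)/(1-\kappa\mu)$. The mean $\bar z^r=(1+\mu)\bar x^r$, whose coordinates we denote by $(s,v,w)$, obeys
\begin{equation}\label{mean}
\bar z^{r+1}=\bar z^r-\frac\gamma n\sum_i\nabla\psi_0(\bar z^r+e_i^r)
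\end{equation}
for a constant $\gamma>0$. We take the multiple so small that $2\gamma K\le1$. Moreover,
\[
\|x_\perp^{r+1}\|\le\tfrac14\|x_\perp^r\|+\tfrac54\|e^r\|,\qquad e_i^r=\rho^{t_r}\big(b_i\mathbf e_2+O(\|x_\perp^r\|)\big).
\]
We start with $x^0_\perp=0$ and keep $s$ and every $\rho^{t_r}$ small, so that $\|x_\perp^r\|\le2\sup_j\rho^{t_j}$. Below, $o(1)$ denotes a quantity that is uniformly small when the initial $s$ is small. We use two kinds of moves.

\emph{Switching.} Suppose that $|\tau|\le9$. Choose $t_r$ so that $h=\rho^{t_r}/s^N$ lies in $[\rho h_\pm,h_\pm]$. The point $\bar z^r+e_i^r$ then has first coordinate $(1+o(1))s$ and $\tau$-coordinate $\tau+hb_i+o(1)$. By the choice of $K$, the average of $\pm\partial_\tau\chi$ over these points lies in $[1,K]$. By \eqref{grad} and \eqref{mean}, $\tau$ moves in the direction $\mp$ by an amount between $\gamma/2$ and $1$. A bounded number of such steps brings $\tau$ into any prescribed unit interval in $[-9,9]$. They change $s$ by $O(s^{2N-1})$ and $w$ by $O(s^{2N})$.

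\emph{Coasting.} With exact averaging, \eqref{mean} is gradient descent on $\psi_0$. If $|\tau|\le1$, then $v$ and $w$ stay fixed and $s$ increases by $2N\gamma s^{2N-1}$. If $\pm\tau\in[3,9]$, then $v$ stays fixed and
\begin{equation}\label{coast}
s\mapsto s-2N\gamma s^{2N-1}(2\pm\sigma(w)),\qquad w\mapsto w\mp\gamma s^{2N}\sigma'(w).
\end{equation}
By continuity, any finite number of these steps can be reproduced to any accuracy by choosing the corresponding $t_r\ge r$ large enough.

\emph{Cycles.} Let $s_l=l^{-a}$ with $a\in\{\frac12,1\}$, and start from $\bar z^0=(s_{l_0},0,0)$ with $l_0$ large. Cycle $l\ge l_0$ begins with $s=(1+o(1))s_l$, $|\tau|\le9$ and $|w|\le2$. It has four stages, with coasting reproduced to accuracy $s_l^{2N}$:
\begin{enumerate}[1)]
\item switch to $|\tau|\le1$;
\item coast until $s^N\ge2s_l^N$, during which $|\tau|$ does not increase;
\item choose a sign and switch to $\pm\tau\in[3,4]$;
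\item coast until $s\le s_{l+1}$, during which $|\tau|$ increases to at most $8+o(1)$.
\end{enumerate}
Each step changes $s$ by a factor $1+o(1)$, so the cycle ends with $s=(1+o(1))s_{l+1}$. By \eqref{coast}, in stage 4 each change in $w$ is comparable to $s$ times the change in $s$. All other changes in $w$ total $O(s_l^{2N})$. So the cycle moves $w$ in the direction of our choice, by an amount between $cs_l^2$ and $Cs_l^2$. We reverse the direction each time $w$ leaves $[-1,1]$, and the run stays bounded. For every $q>0$, its schedule satisfies
\[
\sum_r\rho^{qt_r}\le C\sum_ls_l^{qN}+\sum_r\rho^{qr}.
\]

For $a=\frac12$ we have $\sum_ls_l^2=\infty$, so $w$ crosses $[-1,1]$ infinitely often. The sum above is finite for every $q>2/N=4(1-\theta)$. This completes Theorem \ref{thm:two}(ii).

For $a=1$ the sum is finite at $q=1$, while the length of the run is at least $c\sum_ls_l=\infty$. Since the classes $\cC_\theta$ increase with $\theta$, this proves Theorem \ref{thm:two}(iii). \hfill$\blacksquare$

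\section{Conclusion}\label{sec:concl}
The number of consensus steps needed to emulate a central node depends on the guarantee that is wanted. On semialgebraic problems, any divergent schedule gives stationary limit points. Convergence of the iterates requires $\sum_r\rho^{2t_r}<\infty$ on convex problems and $\sum_r\rho^{t_r}<\infty$ on nonconvex ones. The latter condition is sufficient on semialgebraic problems if the schedule is nondecreasing, and on $\cC_\theta$ exactly when $\theta\le3/4$.

Three questions are left open. For $\theta>3/4$ we have found the best summability exponent, but not a description of every admissible non-monotone schedule. Outside the semialgebraic class, we have not shown that $\sum_r\rho^{2t_r}<\infty$ is necessary for stationary limit points. Finally, all our counterexamples use the regulariser, and the exact conditions for $g=0$ may be weaker.

\begin{thebibliography}{99}
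\bibitem{MMS} B. Mafakheri, J. H. Manton and I. Shames, ``On distributed nonconvex optimisation via modified ADMM,'' arXiv:2312.03958, 2023.
\bibitem{CO} A. I. Chen and A. Ozdaglar, ``A fast distributed proximal-gradient method,'' in \emph{Proc. Allerton Conf.}, 2012.
\bibitem{JXM} D. Jakoveti\'c, J. Xavier and J. M. F. Moura, ``Fast distributed gradient methods,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{BBKW} A. S. Berahas, R. Bollapragada, N. S. Keskar and E. Wei, ``Balancing communication and computation in distributed optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{IW} C. Iakovidou and E. Wei, ``On the convergence of NEAR-DGD for nonconvex optimization with second order guarantees,'' in \emph{Proc. IEEE CDC}, 2021.
\bibitem{KS} V. Khatana and M. V. Salapaka, ``DC-DistADMM: ADMM algorithm for constrained optimization over directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
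\bibitem{LSY} L. Liang, Y. Song and K. Yuan, ``Decentralized optimization over time-varying row-stochastic digraphs,'' arXiv:2512.24483.
\bibitem{RML} S. Ren, N. Michelusi and E. G. Larsson, ``Budget-constrained multi-consensus decentralized gradient descent,'' arXiv:2610.08508, 2026.
\bibitem{EB} J. Eckstein and D. P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, vol. 55, 1992.
\bibitem{RLGKS} A. Rogozin, V. Lukoshkin, A. Gasnikov, D. Kovalev and E. Shulgin, ``Towards accelerated rates for distributed optimization over time-varying networks,'' in \emph{Proc. OPTIMA}, 2021.
\bibitem{HT} S.-Z. Huang and P. Tak\'a\v{c}, ``Convergence in gradient-like systems which are asymptotically autonomous and analytic,'' \emph{Nonlinear Anal.}, vol. 46, 2001.
\bibitem{SJCZ} T. Sun, H. Jiang, L. Cheng and W. Zhu, ``A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations,'' arXiv:1709.04072, 2017.
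\bibitem{LS} L. Lai and M. Song, ``On the diameter of subgradient sequences in o-minimal structures,'' arXiv:2511.06868, 2025.
\bibitem{CS} E. Chzhen and S. Schechtman, ``On convergence rates of subgradient descent on semialgebraic functions,'' arXiv:2604.17060, 2026.
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, ``Clarke subgradients of stratifiable functions,'' \emph{SIAM J. Optim.}, vol. 18, 2007.
\bibitem{NV} N. Nguyen and G. Valette, ``Lipschitz stratifications in o-minimal structures,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 49, 2016.
\bibitem{Par} A. Parusi\'nski, ``Lipschitz properties of semi-analytic sets,'' \emph{Ann. Inst. Fourier}, vol. 38, 1988.
\bibitem{KP} K. Kurdyka and W. Paw{\l}ucki, ``Subanalytic version of Whitney's extension theorem,'' \emph{Studia Math.}, vol. 124, 1997.
\bibitem{KPV} B. Kocel-Cynk, W. Paw{\l}ucki and A. Valette, ``Semialgebraic Calder\'on--Zygmund theorem on regularization of the distance function,'' arXiv:2403.03135, 2024.
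\bibitem{DS} P. Di Lorenzo and G. Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 2, 2016.
\bibitem{STP} L. Stella, A. Themelis and P. Patrinos, ``Forward--backward quasi-Newton methods for nonsmooth optimization problems,'' \emph{Comput. Optim. Appl.}, vol. 67, 2017.
\bibitem{TP} A. Themelis and P. Patrinos, ``Douglas--Rachford splitting and ADMM for nonconvex optimization: Tight convergence results,'' \emph{SIAM J. Optim.}, vol. 30, 2020.
\bibitem{Ben} M. Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999.
\end{thebibliography}

\end{document}
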